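\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[left=25mm,right=25mm,top=30mm,bottom=30mm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}

\newcommand{\T}{\mathbf{T}_n}
\newcommand{\Er}{\mathbf{Er}(\mathbf{T}_n)}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Rb}{\operatorname{Re}(b)}
\newcommand{\tri}{\mathrm{tridiag}}

\title{A short proof of the error and stability bounds for the Bessel
approximation to the exponential of symmetric tridiagonal Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential of a symmetric tridiagonal Toeplitz matrix can be approximated
by a Toeplitz matrix minus a Hankel matrix, both built from modified Bessel
functions. Tatari and Hamadi [arXiv:2011.02295] bounded the error by
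diagonalizing the matrix and applying the error theorem for the trapezoidal rule
on functions analytic in a strip. They also proved that the resulting scheme for
the heat equation with homogeneous Dirichlet conditions is unconditionally
stable in the maximum norm. Here both theorems are derived from one observation.
On odd periodic sequences the exponential acts as a convolution, and the
approximation is the same convolution restricted to one period. The terms left
out give the error bound, and the terms kept give stability. The proof uses only
the exponential series and the triangle inequality. The error bound obtained
holds for all complex entries and all matrix sizes, and is less than half of the
original one. For fixed entries with nonzero off-diagonal, we also find the
leading term of the error as the size grows.
\end{abstract}

\section{Introduction}

Central differences in space turn the heat equation on an interval into a linear
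system of ordinary differential equations. One time step of that system is
multiplication by $\exp(\T)$, where $\T=\tri(a,b,a)$ is an $n\times n$
tridiagonal Toeplitz matrix. Strang and MacNamara \cite{SM} showed that functions
of the second difference matrix are Toeplitz plus Hankel, and approximated the
entries of its exponential by Bessel functions. We denote this approximation by
$\Psi(\T)$. Its definition is recalled in \eqref{psi}.

Tatari and Hamadi \cite{TH} proved two principal theorems about $\Psi(\T)$. The
first, \cite[Theorem 2.2]{TH}, is the basis of their error and decay estimates.
It states that for all $a,b\in\mathbb{C}$, $n\ge1$ and $s>0$,
\begin{equation}\label{THbound}
\|\exp(\T)-\Psi(\T)\|_\infty\le
\frac{4e^{\Rb+2|a|\cosh s}}{e^{s(2n+2)}-1}\big(G_n(s)+G_n(-s)\big),
\qquad G_n(s)=\frac{e^{s(n+2)}-e^{2s}}{e^s-1}.
\end{equation}
Their proof expands $\exp(\T)$ in eigenvectors and recognizes each entry as a
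trapezoidal sum for a Bessel integral. It then estimates the integrand in a
complex strip, applies the quadrature error theorem for periodic analytic
functions (see \cite{TW}), and uses persymmetry to add up the entrywise errors.
The second theorem, \cite[Theorem 5.1]{TH}, states that time stepping for the
heat equation with a banded version of $\Psi(\T)$ decreases the maximum norm,
whatever the step sizes. Its proof is separate, and relies on the monotonicity
of the modified Bessel functions in their order.

Here we obtain both theorems from Lemma \ref{period}, which says that $\Psi(\T)$
is exactly one period of the sum given by the method of images. Each theorem
then takes a few lines. No eigenvectors, integrals, quadrature theory or
monotonicity results are needed, and nothing is quoted about Bessel functions
beyond their defining series.

The ingredients are classical. The first identity of Lemma \ref{period} is the
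image formula for the discrete Dirichlet heat kernel; see Dowker
\cite[Eq.~(29)]{Dowker}. The factorization into two shift exponentials that we
use to prove it also appears there \cite[Eq.~(4)]{Dowker}. The link between the
Hankel part and the boundary is explained in \cite{SM}, and Burrage, Burrage and
MacNamara \cite{BBM} truncate the corresponding Bessel sums for the wave equation
after a chosen number of reflections. The Toeplitz-minus-Hankel form of
polynomials in $\tri(1,0,1)$ is familiar from the $\tau$ algebra of Bini and
Capovani \cite{BC}. Our tail estimate is the usual Chernoff argument. The
contribution of this note is to read $\Psi(\T)$ as a one-period truncation and to
estimate its action on a vector, so that no entrywise errors have to be summed.

In Section \ref{sec:exp} we prove the lemma and the bound \eqref{THbound}.
Section \ref{sec:band} treats the banded approximation, and Section
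\ref{sec:heat} proves stability in one and two dimensions. Section
\ref{sec:concl} concludes.

\subsubsection*{Notations}
Throughout, $n\ge1$ and $N=n+1$. The set of integers from $l$ to $m$ is written
$l:m$. The norm $\|\cdot\|_\infty$ is the maximum norm for vectors and the
induced norm for matrices, which equals the largest absolute row sum. The symbol
$[P]$ is $1$ if the statement $P$ holds and $0$ otherwise.

\section{Exponential of tridiagonal Toeplitz matrices}\label{sec:exp}

Let $\T=\tri(a,b,a)\in\mathbb{C}^{n\times n}$ have $b$ on the diagonal and $a$ on
the two neighboring diagonals. For $k\in\mathbb{Z}$ put
\begin{equation}\label{bessel}
c_k=e^bI_k(2a),\qquad
I_k(2a)=\sum_{\substack{p,q\ge0\\ p-q=k}}\frac{a^{p+q}}{p!\,q!}.
\end{equation}
This is the defining series of the modified Bessel function of the first kind.
It shows that $c_{-k}=c_k$ and that, for real $s$,
\begin{equation}\label{moment}
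\sum_{k\in\mathbb{Z}}|c_k|e^{sk}\le
e^{\Rb}\sum_{p,q\ge0}\frac{(|a|e^s)^p}{p!}\frac{(|a|e^{-s})^q}{q!}
=e^{\Rb+2|a|\cosh s}.
\end{equation}
The matrix $\Psi(\T)$ of \cite{TH} is the symmetric Toeplitz matrix with first
column $(c_0,\ldots,c_{n-1})$, minus the Hankel matrix with first column
$(c_2,\ldots,c_{n+1})$ and last row $(c_{n+1},\ldots,c_2)$. That is,
\begin{equation}\label{psi}
\big(\Psi(\T)\big)_{ij}=c_{i-j}-c_{h(i,j)},\qquad h(i,j)=\min\{i+j,\,2N-i-j\}.
\end{equation}

We identify a vector $\x=(x_1,\ldots,x_n)^T$ with its odd $2N$-periodic extension
to $\mathbb{Z}$, given by
\[
x_0=x_N=0,\qquad x_{-j}=-x_j,\qquad x_{j+2N}=x_j .
\]
Every odd $2N$-periodic sequence arises in this way, and
$|x_j|\le\|\x\|_\infty$ for all $j\in\mathbb{Z}$.

\begin{lem}\label{period}
For all $a,b\in\mathbb{C}$, $\x\in\mathbb{C}^n$ and $i\in1:n$,
\begin{equation}\label{twosums}
\big(\exp(\T)\x\big)_i=\sum_{k\in\mathbb{Z}}c_kx_{i+k},\qquad
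\big(\Psi(\T)\x\big)_i=\sum_{k=-N}^{N-1}c_kx_{i+k}.
\end{equation}
\end{lem}

\begin{proof}
Let $S$ be the shift $(Sy)_j=y_{j+1}$ on $2N$-periodic sequences. The operator
$L=b+a(S+S^{-1})$ maps odd sequences to odd sequences, and it acts on them as
$\T$ because $x_0=x_N=0$. Multiplying two absolutely convergent exponential
series gives
\[
\exp(L)=e^b\exp(aS)\exp(aS^{-1})=\sum_{k\in\mathbb{Z}}c_kS^k,
\]
which is the first identity.

In the second sum, $i+k$ meets each residue modulo $2N$ exactly once. The
residues $0$ and $N$ contribute nothing. For $j\in1:n$, the residue $j$ occurs at
$k=j-i$ and contributes $c_{i-j}x_j$. The residue $-j$ occurs at $k=-i-j$ if
$i+j\le N$, and at $k=2N-i-j$ otherwise. In both cases $|k|=h(i,j)$, so it
contributes $-c_{h(i,j)}x_j$. These are the terms of \eqref{psi}.
\end{proof}

\subsection{Error analysis}

Write $\Er=\exp(\T)-\Psi(\T)$.

\begin{thm}\label{error}
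For all $a,b\in\mathbb{C}$, $n\ge1$ and $s>0$,
\begin{equation}\label{newbound}
\|\Er\|_\infty\le|c_N|+2\sum_{k>N}|c_k|\le2e^{\Rb+2|a|\cosh s-sN}.
\end{equation}
The last expression is less than half of the right-hand side of \eqref{THbound}.
In particular, \eqref{THbound} holds.
\end{thm}

\begin{proof}
The two sums in \eqref{twosums} differ by the terms with $k\ge N$ or $k<-N$.
Each of these has modulus at most $|c_k|\,\|\x\|_\infty$, which gives the first
inequality. The second follows from
$\sum_{k\ge N}|c_k|\le e^{-sN}\sum_{k\in\mathbb{Z}}|c_k|e^{sk}$ and
\eqref{moment}. Finally, $G_n(\pm s)=\sum_{k=2}^Ne^{\pm sk}$, so
\[
\frac{G_n(s)+G_n(-s)}{e^{2sN}-1}>\frac{e^{sN}}{e^{2sN}}=e^{-sN}.\qedhere
\]
\end{proof}

The proof of the error bound is now complete. From it, \cite[Corollary 2.3]{TH}
deduces the estimate $\|\Er\|_\infty\lesssim2e^{\Rb}(e|a|/N)^N$ for large $n$.
The same choice of $s$ gives an explicit form of that estimate, and the lemma
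also gives the true leading term.

\begin{cor}\label{asymp}
Let $a,b\in\mathbb{C}$ with $a\ne0$. If $N>|a|$, then
\[
\|\Er\|_\infty\le2e^{\Rb+|a|^2/N}\left(\frac{e|a|}{N}\right)^N.
\]
Moreover, as $n\to\infty$ with $a$ and $b$ fixed,
\[
\|\Er\|_\infty=e^{\Rb}\frac{|a|^N}{N!}\big(1+\mathcal{O}(1/N)\big).
\]
\end{cor}

\begin{proof}
For the first claim take $s=\ln(N/|a|)$ in \eqref{newbound}, so that
$2|a|\cosh s=N+|a|^2/N$.

For the second, take $i=1$ and $\x=(0,\ldots,0,1)^T$ in \eqref{twosums}. Since
$x_{1+N}=x_{-n}=-1$, the term $k=N$ has modulus $|c_N|$, and therefore
$\|\Er\|_\infty\ge|c_N|-2\sum_{k>N}|c_k|$. For $k\ge0$, the series
\eqref{bessel} and the inequality $(k+q)!\ge k!\,(k+1)^q$ give
\[
c_k=e^b\frac{a^k}{k!}(1+\varepsilon_k),\qquad
|\varepsilon_k|\le e^{|a|^2/(k+1)}-1 .
\]
Hence $\sum_{k>N}|c_k|=\mathcal{O}\big(|a|^N/(N+1)!\big)$. So this lower bound
and the first upper bound in \eqref{newbound} both have the stated form.
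\end{proof}

By Stirling's formula, for fixed $a\neq0$ the estimate of
\cite[Corollary 2.3]{TH} exceeds the true error by a factor asymptotic to
$2\sqrt{2\pi N}$. For $a=0$ the error is zero.

\begin{exa}
For $\T=\tri(1,-2,1)$ and $n=10$, \cite[Table 2.1]{TH} reports the error
$4.34\cdot10^{-9}$ and the estimate $5.68\cdot10^{-8}$. The first bound in
\eqref{newbound} is
\[
e^{-2}\Big(I_{11}(2)+2\sum_{k>11}I_k(2)\Big)
\approx e^{-2}\,(2.722+0.488)\cdot10^{-8}\approx4.34\cdot10^{-9}.
\]
\end{exa}

\section{Banded approximation}\label{sec:band}

For an integer $d\ge0$, the banded matrix of \cite[Section 4.2]{TH} keeps
$c_0,\ldots,c_d$ in the Toeplitz part and $c_2,\ldots,c_{d+2}$ in the Hankel
part:
\begin{equation}\label{psid}
\big(\Psi^{[d]}(\T)\big)_{ij}
=c_{i-j}\,\big[\,|i-j|\le d\,\big]-c_{h(i,j)}\,\big[\,h(i,j)\le d+2\,\big].
\end{equation}
It equals $\Psi(\T)$ when $d\ge n-1$. In the proof of Lemma \ref{period}, each
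term in row $i$ of \eqref{psi} was matched with its own index $k$. Passing to
\eqref{psid} only deletes some of these terms, all with $|k|>d$. Hence
\begin{equation}\label{subsum}
\big(\Psi^{[d]}(\T)\x\big)_i=\sum_{k\in K_i}c_kx_{i+k}
\quad\text{for a set } K_i\subseteq(-N):(N-1),
\end{equation}
and $K_i$ contains $(-d):d$ if $d\le n$.

\begin{thm}\label{band}
For all $a,b\in\mathbb{C}$, $n\ge1$ and $d\in0:n$,
\[
\|\exp(\T)-\Psi^{[d]}(\T)\|_\infty\le2\sum_{k>d}|c_k|
\le2e^{\Rb+2|a|}\frac{|a|^{d+1}}{(d+1)!}.
\]
\end{thm}

\begin{proof}
Subtract \eqref{subsum} from the first identity of \eqref{twosums}. Only terms
with $|k|>d$ remain, which gives the first inequality. In \eqref{bessel}, the
condition $p-q>d$ forces $p>d$, so
\[
\sum_{k>d}|c_k|\le e^{\Rb+|a|}\sum_{p>d}\frac{|a|^p}{p!}
\le e^{\Rb+2|a|}\frac{|a|^{d+1}}{(d+1)!}.\qedhere
\]
\end{proof}

The corresponding bound in \cite[Section 4.2]{TH} has $4e^{\Rb+3|a|}$ in place of
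$2e^{\Rb+2|a|}$, and an additional term depending on $n$.

\section{Stability for the heat equation}\label{sec:heat}

\subsection{One-dimensional heat equation}

Consider $u_t=\kappa u_{xx}$, $\kappa>0$, on an interval with homogeneous
Dirichlet conditions. Take $n$ equally spaced interior grid points, and put
$\mu=\kappa\Delta t/(\Delta x)^2$ and $\T=\tri(\mu,-2\mu,\mu)$. The scheme of
\cite{TH} is
\begin{equation}\label{scheme}
\mathbf{U}^{(m,d)}=\Psi^{[d]}(\T)\,\mathbf{U}^{(m-1,d)},\qquad
\mathbf{U}^{(0,d)}=\mathbf{U}_0 .
\end{equation}

\begin{thm}\label{stable}
For all $\mu>0$, $n\ge1$ and $d\ge0$, we have $\|\Psi^{[d]}(\T)\|_\infty<1$.
Consequently, the iterates \eqref{scheme} satisfy
$\|\mathbf{U}^{(m,d)}\|_\infty<\|\mathbf{U}_0\|_\infty$ whenever $m\ge1$ and
$\mathbf{U}_0\ne0$.
\end{thm}

\begin{proof}
Every $c_k$ is positive by \eqref{bessel}. Thus \eqref{subsum}, followed by
\eqref{moment} with $s=0$, gives
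\[
\|\Psi^{[d]}(\T)\|_\infty\le\sum_{k=-N}^{N-1}c_k<\sum_{k\in\mathbb{Z}}c_k
\le e^{-2\mu+2\mu}=1.\qedhere
\]
\end{proof}

This is \cite[Theorem 5.1]{TH}. The conditions $m\ge1$ and $\mathbf{U}_0\ne0$ are
implicit there, since otherwise the two norms are equal.

The scheme also preserves nonnegativity, although the proof above does not need
this. Multiplying the series in \eqref{bessel} by $k=p-q$ gives
$kc_k=\mu(c_{k-1}-c_{k+1})$, so $c_{k+2}<c_k$ for $k\ge0$. The difference
$h(i,j)-|i-j|=2\min\{i,j,N-i,N-j\}$ is even and at least $2$. Hence, whenever the
Hankel term in \eqref{psid} is present, the Toeplitz term is present and larger.

\subsection{Two-dimensional heat equation}

On a rectangle with homogeneous Dirichlet conditions and $n_x\times n_y$ interior
grid points, put $\mu_x=\kappa\Delta t/(\Delta x)^2$ and
$\mu_y=\kappa\Delta t/(\Delta y)^2$. One step of the scheme in
\cite[Section 5.2]{TH} is multiplication by
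\[
\Psi^{[d_y]}\big(\tri(\mu_y,0,\mu_y)\big)\otimes
\Psi^{[d_x]}\big(\tri(\mu_x,-2\mu_x-2\mu_y,\mu_x)\big),
\]
where the factors have sizes $n_y$ and $n_x$. The diagonal entry $b$ enters
\eqref{psid} only through the scalar $e^b$, so we may move $e^{-2\mu_y}$ from the
second factor to the first. Theorem \ref{stable} then applies to both factors.
Since $\|\mathbf{A}\otimes\mathbf{B}\|_\infty
=\|\mathbf{A}\|_\infty\|\mathbf{B}\|_\infty$, the step matrix has norm less than
$1$ for all $\mu_x,\mu_y>0$ and $d_x,d_y\ge0$.

\section{Conclusion}\label{sec:concl}

For a symmetric tridiagonal Toeplitz matrix, the exponential, its Bessel
approximation and the banded version of that approximation are all given by the
sum $\sum_kc_kx_{i+k}$. The index runs over all integers, over one period, and
over part of one period, respectively. Bounding the omitted terms proves the
error theorem of Tatari and Hamadi with a smaller bound. Bounding the retained
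terms proves their stability theorem for the heat equation.

\end{document}
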